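# The Exact Transition Line of the Noise Reduction Model and the Phases Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noise reduction model of van Mourik, Wong and Bollé, a unit vector must have overlap at most $k$ in absolute value with each of $\alpha N$ random vectors. For Gaussian vectors and every $k$, we determine the exact population $\alpha_1(k)$ at which the extended phase ends. For $k^2\le5$ the transition is continuous and leads to full replica symmetry breaking. For $k^2\ge8$ the order parameter jumps. For large $k$, one step of replica symmetry breaking is exact on all but a vanishing fraction of the interval from $\alpha_1$ to the critical population $\alpha_c$, and $1-\alpha_1/\alpha_c\sim0.83/\ln k$. This proves the percolation scenario conjectured by those authors for the full Parisi solution, and corrects their constant $0.33$.

---

Replica calculations have produced phase diagrams for many random constraint problems [1,2]. For the spherical perceptron with soft constraints, the underlying variational formula has recently become a theorem. To obtain a phase diagram from it, one must still pass to hard constraints and minimize over an infinite dimensional order parameter.

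We do this for the noise reduction (NR) model of [3], also called the symmetric spherical perceptron. There are $p=\lfloor\alpha N\rfloor$ noise sources $\xi^\mu$, which we take to be independent standard Gaussian vectors in $\mathbb R^N$. The *version space* consists of the unit vectors $J$ whose local fields $h^\mu=\xi^\mu\cdot J$ all satisfy $|h^\mu|\le k$. Its measure under the uniform probability $\sigma$ on the sphere is $\mathcal V_N(k)$. The critical population $\alpha_c(k)$ is the supremum of the $\alpha$ for which it is nonempty with high probability (w.h.p.).

Reference [3] predicts that the extended phase, with overlap $q=0$, ends in one of two ways. At low tolerance $q$ grows continuously from the Almeida–Thouless (AT) line, which is called shrinking. At high tolerance $q$ jumps shortly before $\alpha_c$, which is likened to percolation. In the one step replica symmetry breaking approximation (RSB$_1$), the AT line is superseded at $k\approx2.61$, and $\alpha_1/\alpha_c\simeq1-0.33/\ln k$ for large $k$. The infinite step scheme (RSB$_\infty$) is treated only near the AT line, and the survival of the percolation scenario in that scheme is conjectured. A related diagram is predicted for one-sided constraints in [4].

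The closest rigorous results are the following. For one-sided constraints, Montanari, Zhong and Zhou [6], building on [5], found the capacity to leading order at large negative margin. For symmetric constraints, Du, Gong, Huang and Li [7] obtained the entropy and its fluctuations wherever a second moment condition holds. The Parisi formula for bounded potentials was proved in [8] (see also [9]), and the jamming point of the one-sided model at margin $-1$ was analyzed in [10]. These results do not locate the discontinuous transition or solve the phase beyond it. Theorems 1–3 below give the transition line for all $k$ and describe what follows it in both scenarios.

Let $g$ be a standard Gaussian variable with density $\varphi$ and tail $H(z)=\Pr(g>z)$. Let $B$ be a Brownian motion and $\varphi_s$ the density of $B_s$. We write $\tau=1-s$ and
$$w=1-2H(k),\qquad \bar w=2H(k),\qquad \gamma=\frac{2k\varphi(k)}{w},\qquad P_s(x)=\Pr(|x+B_\tau|\le k).$$
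The variance of $g$ given $|g|\le k$ is $1-\gamma$, so $0<1-\gamma<\min(1,k^2/3)$. The AT line of [3] is $\alpha_{\rm AT}=\gamma^{-2}$. The letters $c,C$ denote positive constants.

For a nondecreasing $\zeta:[0,1]\to[0,1]$, put
$$\lambda(s)=\int_s^1\zeta,\qquad S(\zeta)=\frac12\int_0^1\Big(\frac1{\lambda(s)}-\frac1{1-s}\Big)ds .$$
Our starting point is the following theorem.

**Parisi formula [8].** *For bounded continuous $U$, the quantity $N^{-1}\ln\int e^{\sum_\mu U(h^\mu)}d\sigma$ converges in probability to $\inf_\zeta[\alpha\Phi^U(\zeta)+S(\zeta)]$, where*
$$\Phi^U(\zeta)=\sup_v\,\mathbb E\Big[U\Big(B_1+\int_0^1\zeta v\,ds\Big)-\frac12\int_0^1\zeta v^2ds\Big]$$
*and $v$ ranges over progressively measurable controls of finite cost.*

Let $\mathcal M_b$ be the set of distribution functions of probability measures on $[0,b]$, with the $L^1$ topology, and let $\mathcal M=\bigcup_{b<1}\mathcal M_b$. We identify $\zeta\in\mathcal M$ with its measure and call the top of its support $q_{\rm EA}$. The inverse of $\zeta$ is the Parisi function $q(x)$. For $\zeta\in\mathcal M_b$ define
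$$\partial_s\Phi+\tfrac12(\Phi_{xx}+\zeta\Phi_x^2)=0,\qquad \Phi(s,\cdot)=\ln P_s\ \text{ for } b\le s<1,$$
$$\mathcal P(\zeta)=\alpha\Phi(0,0)+S(\zeta),\qquad f(\alpha,k)=\inf_{\mathcal M}\mathcal P .$$

As usual [11,12], the equation is solved by the Cole–Hopf transformation for step functions and by approximation in general. On compact subintervals of $[0,1)$, the $x$-derivatives of order at least two are bounded, and all $x$-derivatives are jointly continuous in $(s,x,\zeta,k)$. Our terminal condition does not affect the standard argument. Its derivatives of order at least two are given by cumulants of a law on $[-k,k]$. The bound $0\le Y\le1$ below, proved first for step functions, controls $\Phi_{xx}$. Each higher derivative solves a linear equation.

Let $dX=\zeta\Phi_x(s,X)ds+dB$ with $X_0=0$, and set
$$\psi=-\lambda\Phi,\qquad Y=\psi_{xx},\qquad Y_s=Y(s,X_s).$$
Inside expectations, derivatives of $\Phi$ are evaluated at $(s,X_s)$. Itô's formula gives
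$$d\Phi_x=\Phi_{xx}\,dB,\qquad dY_s=-\frac\zeta\lambda\,Y_s(1-Y_s)\,ds+Y_x\,dB.\tag{1}$$

By the control representation [11,13], $-2\Phi(s,x)$ is the least value of $\mathbb E\int_s^1\zeta v^2$ among controls that steer $x+B_1-B_s+\int_s^1\zeta v$ into $[-k,k]$. The optimal control $\Phi_x$ is a martingale. Writing a martingale control as $v=-d/\lambda(s)-\int_s^{\cdot}(\eta/\lambda)\,dB$ and applying Fubini's theorem, we obtain
$$-2\Phi(s,x)=\min_{d,\eta}\Big\{\frac{d^2}{\lambda(s)}+\mathbb E\int_s^1\frac{\eta_r^2}{\lambda(r)}dr\ :\ \Big|x-d+\int_s^1(1-\eta)\,dB\Big|\le k\Big\}.\tag{2}$$
At $(s,x)=(0,0)$ the optimum is $d=0$, $\eta_r=Y_r$. The useful feature of (2) is that its constraint does not involve $\zeta$. Martingale reformulations of this type are due to [14]. They were used for perceptron problems in [10,15], and [10] derives convexity and uniqueness from one. The optimality conditions below follow the pattern of [11].

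**Lemma 1.** *We have $0\le Y\le1$, and $Y(s,\cdot)$ is even, nonconstant and nondecreasing in $|x|$. For $\delta>0$,*
$$\tfrac12\mathbb E(|x+B_\tau|-k)_+^2\le\psi(s,x)\le-\tau\ln P_s(x),\qquad Y(s,x)\le\frac{2\psi(s,|x|+\delta)}{\delta^2}.\tag{3}$$
*Moreover, $|X_s|$ is stochastically dominated by $|B_s|$, and $X_s$ has density at least $\varphi_sP_s$.*

*Proof.* Problem (2) is jointly convex in $(x,d,\eta)$, so $Y\ge0$. Minimizing over $d$ last exhibits $\psi$ as an infimal convolution with $d^2/2$, so $Y\le1$.

Since $\lambda$ is concave and nonincreasing, $\lambda(s)(1-r)/\tau\le\lambda(r)\le\lambda(s)$ for $r\ge s$. The first inequality compares (2) with the case $\zeta\equiv1$ and gives the upper bound on $\psi$. The second gives $2\psi\ge\mathbb E(d+\int\eta\,dB)^2$ at the optimum, and hence the lower bound. Thus $\psi=\frac12(|x|-k)^2+O(\ln|x|)$ at infinity. This is not an even quadratic, so $Y$ is nonconstant.

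For $s\ge b$, $\tau(1-Y)$ is the variance of $N(x,\tau)$ conditioned on $[-k,k]$. It is nonincreasing in $|x|$ by the GHS inequality [16]. For $s<b$, the odd function $\Phi_{xxx}$ solves a homogeneous linear parabolic equation, so the maximum principle keeps it nonpositive on $x>0$. Taylor's formula now gives the last bound in (3).

The drift of $X$ points toward $0$, which gives the domination. By Girsanov's theorem, the path up to time $s$ has density $\exp\int_0^s\zeta\,d\Phi$ with respect to Wiener measure. Integration by parts and $\Phi\le0$ bound this below by $e^{\zeta(s)\Phi(s,X_s)}$. As $\zeta(s)\le\lambda(s)/\tau$, this is at least $P_s(X_s)$ by (3). ∎

Define
$$G(s)=\alpha\,\mathbb E\Phi_x^2-\int_0^s\lambda^{-2},\qquad \Gamma(s)=\int_0^sG,\qquad\text{so that}\quad G'=\frac{\alpha\,\mathbb EY_s^2-1}{\lambda^2}.\tag{4}$$

**Lemma 2.** *(a) $\mathcal P$ has at most one minimizer in $\mathcal M$. A given $\zeta$ is the minimizer if and only if every point of its support maximizes $\Gamma$ on $[0,1)$. In that case the support contains $0$, and on the support $\Gamma=G=0$ and $G'\le0$.*

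*(b) The set $\Omega$ of pairs $(\alpha,k)$ admitting a minimizer is open. Locally on $\Omega$, the minimizer stays in one $\mathcal M_b$ and varies continuously.*

*Proof.* (a) A weighted harmonic mean of positive concave nonincreasing functions is concave and nonincreasing. Hence $\mathcal M_b$ is convex in the variable $1/\lambda$. By (2), $\mathcal P$ is a maximum of affine functions of $1/\lambda$, so it is convex in this variable.

Suppose $\mathcal P$ is affine on a segment. The optimal $\eta$ at the midpoint is then optimal at both ends. The optimum in (2) is unique, so both ends have the same process $Y_s$. By Lemma 1, $\mathbb EY_s(1-Y_s)>0$ for $s>0$. Thus (1) determines $\zeta/\lambda$, and hence $\zeta$. The convexity is therefore strict.

Subtracting the equations for $\zeta,\tilde\zeta\in\mathcal M_b$ and applying the Feynman–Kac formula gives
$$\mathcal P(\tilde\zeta)-\mathcal P(\zeta)=\tfrac12\int G\,(\tilde\zeta-\zeta)\,ds+o(\|\tilde\zeta-\zeta\|_1)=\tfrac12\int\Gamma\,d(\zeta-\tilde\zeta)+o(\|\tilde\zeta-\zeta\|_1).$$
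Mixing $\zeta$ with point masses proves necessity. Sufficiency follows from convexity, because a segment in $1/\lambda$ satisfies $\|\zeta_t-\zeta\|_1=O(t)$. Since $G(0)=0$, every maximizer of $\Gamma$ has $G=0$ and $G'\le0$.

Suppose the support begins at $q_0>0$. On $[0,q_0]$, $\lambda$ is constant and $Y_s$ is a nonconstant martingale. So $G'$ is nondecreasing and nonconstant there, with $G'(q_0)\le0$. This gives $G(q_0)<0$, a contradiction.

(b) Let $\zeta\in\mathcal M_b$ and $s>b$. Given $X_b=x$, the density of $X_s$ is $\varphi_{s-b}(\cdot-x)P_s/P_b(x)$. By (3), $\int P_sY^2dx=O(\sqrt\tau)$. Since $X_b$ is tight and $Y\le1$, we get $\mathbb EY_s^2\to0$ as $s\to1$, and then $\Gamma(s)\to-\infty$. This is uniform in $\zeta\in\mathcal M_b$ and locally uniform in $(\alpha,k)$.

Given a minimizer, choose $b$ above all maximizers of its $\Gamma$. For nearby parameters, the minimizer over the compact set $\mathcal M_b$ is close to it by uniqueness. The maximizers of the new $\Gamma$ therefore also lie in $[0,b)$, and (a) applies. ∎

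**Lemma 3.** *Always $\limsup N^{-1}\ln\mathcal V_N(k)\le f(\alpha,k)$ in probability, and on $\Omega$ there is convergence to $f$. If $f(\alpha,k')=-\infty$ for some $k'>k$, the version space at tolerance $k$ is empty w.h.p.*

*Proof.* Let bounded continuous $U_n$ decrease to $\ln 1_{[-k,k]}$. For a step function $\zeta\in\mathcal M$, monotone convergence gives $\Phi^{U_n}(\zeta)\to\Phi(0,0)$. The Parisi formula then gives the upper bound.

We next show that for each $\delta>0$ there is $\epsilon>0$ such that w.h.p.
$$\mathcal V_N(k+\delta)\ge e^{-\delta N}\,\sigma\Big\{J:\sum_\mu(|h^\mu|-k)_+^2\le\epsilon N\Big\}.\tag{5}$$
The tool is Kashin's representation [17]; a related repair step occurs in [10]. Let $\Xi$ have rows $\xi^\mu$. W.h.p. $\|\Xi\|\le C\sqrt N$, and $|\Xi^Tu|\ge\frac12\sqrt N|u|$ for all $u$ with at most $cN$ nonzero entries. Splitting off the $cN$ largest entries gives $\sqrt N|u|\le C(\|u\|_1+|\Xi^Tu|)$ for every $u$. By duality, each $v$ with $|v|^2\le\epsilon N$ admits $z$ with
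$$|z|\le C\sqrt\epsilon,\qquad \|v-\Xi z\|_\infty\le C\sqrt\epsilon .$$

For $J$ in the set in (5), round the excesses ${\rm sgn}(h^\mu)(|h^\mu|-k)_+$ toward zero to a vector $v\in\frac\delta2\mathbb Z^p$. For small $\epsilon$ there are at most $e^{\delta N/2}$ possible $v$. On the most likely class, the map $J\mapsto(J-z)/|J-z|$ lands in the version space at $k+\delta$. Its inverse is $(1+C\sqrt\epsilon)$-Lipschitz, which proves (5).

If the version space is nonempty, the set in (5) contains a cap of fixed radius, so $\mathcal V_N(k+\delta)\ge e^{-CN}$. This proves the last assertion.

For the lower bound on $\Omega$, take a Lipschitz $U\le0$ equal to $0$ for $|x|\le k-2\delta$ and to $-\beta$ for $|x|\ge k-\delta$. The infimum in the Parisi formula may be restricted to $\mathcal M$, since raising $\zeta$ to $1$ near $s=1$ lowers $S$ and $\Phi^U$ is $L^1$-continuous. The infimum is thus at least $f(\alpha,k-2\delta)$. Choose $\nu$ small and then $\beta$ large. W.h.p. there is a set $I$ of $\lfloor\nu N\rfloor$ indices for which
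$$T_I=\{J:|h^\mu|\le k-\delta\ \text{for all }\mu\notin I\}$$
has measure at least $e^{N(f(\alpha,k-2\delta)-\delta)}$.

For fixed $I$, the set $T_I$ is independent of $(\xi^\mu)_{\mu\in I}$. The expected fraction of it with $\sum_I(h^\mu)^2>\epsilon N$ is at most $2^{\nu N}e^{-\epsilon N/4}$. For small $\nu$, a union bound makes this fraction at most $1/2$ for all $I$ simultaneously. Apply (5) at $k-\delta$ and let $\delta\to0$, using Lemma 2(b). ∎

We now take the three schemes of [3] in turn and show where each is exact.

***1. The RS phase:*** The extended phase is $\zeta\equiv1$, with the annealed entropy $\alpha\ln w$. Put
$$\Psi(q)=\mathbb E\Big[\frac{P_q(B_q)}w\ln\frac{P_q(B_q)}w\Big],\qquad L(q)=-\frac{\ln(1-q)+q}2,\qquad \alpha_1(k)=\inf_{0<q<1}\frac{L(q)}{\Psi(q)}.\tag{6}$$
This is the RSB$_1$ transition condition at block size $m=1$. The expression $\alpha\Psi-L$ is also familiar from planted models [18].

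**Theorem 1.** *For every $k>0$, $N^{-1}\ln\mathcal V_N\to\alpha\ln w$ in probability if and only if $\alpha\le\alpha_1(k)$. If $k^2\le5$, then $\Psi<\gamma^2L$ on $(0,1)$ and $\alpha_1=\alpha_{\rm AT}$. If $k^2\ge8$, then $\alpha_1<\alpha_{\rm AT}$.*

*a) The transition line:* For $\zeta\equiv1$, Itô's formula gives $2\Psi'=\mathbb E\Phi_x^2$, so $\Gamma=2(\alpha\Psi-L)$. By Lemma 2, $f=\alpha\ln w$ when $\alpha\le\alpha_1$, and $f<\alpha\ln w$ otherwise. Lemma 3 gives the first assertion. Since $Y_0=\gamma$, equation (1) also gives
$$2\tau^2\Psi''(s)=\mathbb EY_s^2=\gamma^2\big(1-2(1-\gamma)s+o(s)\big).\tag{7}$$
Hence $L/\Psi\to\alpha_{\rm AT}$ as $q\to0$, and $\Delta=\gamma^2L-\Psi$ is positive for small $q>0$.

*b) Low tolerance:* Let $k^2\le5$ and $W(q)=\mathbb EP_q(B_q)^2/w^2$. We first prove
$$W(q)\le(1-q^2)^{-\gamma^2/2}.\tag{8}$$
Put $v=k^2q^2/(1-q^2)$ and $z=\sqrt{v^2+k^2v}$. Differentiating the bivariate Gaussian probability $w^2W$ in its correlation $q$ gives
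$$W'(q)=\gamma^2q(1-q^2)^{-3/2}\,e^{-v}\,\frac{\sinh z}z .$$
Amos' inequality [19] states that $\coth z-1/z\le z/(\frac12+\sqrt{25/4+z^2})$. Replace $25/4$ by the smaller number $k^4/4$ and integrate. Since $\sqrt{k^4/4+z^2}=v+k^2/2$,
$$e^{-v}\frac{\sinh z}z\le\Big(1+\frac{2v}{k^2+1}\Big)^{-1/2}\le\Big(1+\frac v{k^2}\Big)^{-(1-\gamma^2)/2}=(1-q^2)^{(1-\gamma^2)/2}.$$
The second step is Bernoulli's inequality, using $1-\gamma^2\le\min(1,2k^2/3)\le2k^2/(k^2+1)$. Integration in $q$ proves (8).

To pass from $W$ to $\Psi$, note that (2) also holds for the profile equal to $2$ on $[0,q)$ and to $1$ on $[q,1]$. For this profile $\lambda=1+q-2s$ on $[0,q]$, and $\Phi(0,0)=\ln w+\frac12\ln W(q)$. Take for $\eta$ the optimum of the case $\zeta\equiv1$. With $\omega=\tau-\tau^2/\lambda$, this gives the first of the relations
$$\int_0^q\Psi''\omega\le\tfrac12\ln W(q),\qquad\int_0^qL''\omega=-\tfrac14\ln(1-q^2).$$
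The second is a direct integration. By (8), $\int_0^q\Delta''\omega\ge0$. We have $\Delta(0)=\Delta'(0)=\omega(q)=0$ and $\omega'(q)=-1$, so two integrations by parts give
$$\Delta(q)\ge\int_0^q\Delta\cdot(\tau^2/\lambda)''\,ds .$$
The kernel is strictly positive, and $\Delta>0$ near $0$. Hence $\Delta$ has no first zero in $(0,1)$.

*c) High tolerance:* Let $k^2\ge8$ and $q=1-0.09/k^2$. Put $\ell=-\ln H$ and $R=\ell/\ell'$. It is classical that $\ell''$ increases and $\ell''/\ell'=\ell'-z$ decreases [20]. Integrating these facts gives $\ell'^2/2\le\ell\ell''\le\ell'^2$. So $0\le R'\le\frac12$, and $R(z)\le\sqrt{\pi/2}\,\ln2+z_+/2$.

The function $x\mapsto-(1-x)\ln(1-x)$ is concave and vanishes at $0$, hence is subadditive. Treating the two ends of $[-k,k]$ separately and using $-H\ln H=\varphi R$, we get
$$\mathbb E[-P_q\ln P_q](B_q)\le2\varphi(k)\sqrt{1-q}\;\mathbb ER(\sqrt q\,g-0.3)\le\frac{2\varphi(k)}k\times0.301 .$$
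Here we used $\sqrt{\pi/2}\ln2<0.869$ and $\mathbb E(g-0.3)_+<0.267$. Since $-\ln w\ge\bar w\ge\gamma w/(k^2+1)$,
$$\frac{k^2\Psi(q)}\gamma\ge\frac{wk^2}{k^2+1}-0.301>0.583 .$$
On the other hand, $k^2\gamma L(q)<0.3323\times1.75<0.582$ at $k^2=8$. This quantity decreases in $k$, its logarithmic derivative being at most $4/k-k$. Thus $\Psi(q)>\gamma^2L(q)$. ∎

***2. The RSB$_1$ phase:*** For $0<m\le1$ define
$$K(m)=\int_{\mathbb R}\frac{H^m-H}{1-m}\,dz,\qquad \Lambda(m)=(1-m)\big(1+\ln K(m)\big)+\tfrac12\ln m,$$
where $K(1)=-\int H\ln H\,dz\approx0.903$. Set
$$\theta_1=\tfrac12+\ln K(1)\approx0.40,\qquad\theta_c=1+\tfrac12\ln\tfrac\pi2\approx1.23 .$$
We write $a=\alpha\bar w$ and, for $a>1$, measure the population by $\theta=a-\ln(ak)$. For bounded $\theta$ this means
$$\alpha=\alpha(\theta)=\frac{\ln k+\ln\ln k+\theta+o(1)}{2H(k)}\qquad(k\to\infty).$$

**Theorem 2.** *(i) Suppose $\alpha_1<\alpha_{\rm AT}$. As $\alpha\downarrow\alpha_1$, the minimizer has an isolated atom at $0$ whose mass tends to $1$. The rest of its support is nonempty and approaches the compact set $Q=\{q\in(0,1):\alpha_1\Psi(q)=L(q)\}$. In particular $q_{\rm EA}$ jumps.*

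*(ii) As $k\to\infty$, $\alpha_1=\alpha(\theta_1+o(1))$ and $\alpha_c=\alpha(\theta_c+o(1))$. Hence*
$$1-\frac{\alpha_1}{\alpha_c}\sim\frac{\theta_c-\theta_1}{\ln k},\qquad\theta_c-\theta_1\approx0.83 .$$

*(iii) Fix $\bar\theta\in(\theta_1,\theta_c)$. For all large $k$ and all $\alpha_1<\alpha\le\alpha(\bar\theta)$, the minimizer is exactly of the form $m\delta_0+(1-m)\delta_q$ with $0<m,q<1$, and*
$$\frac1N\ln\mathcal V_N\to\frac\alpha m\ln\mathbb EP_q(B_q)^m+\frac1{2m}\ln\Big(1+\frac{mq}{1-q}\Big)+\frac12\ln(1-q).\tag{9}$$

*(iv) The equation $\theta=\Lambda(m)-m\Lambda'(m)$ defines a decreasing bijection $\theta\mapsto m(\theta)$ from $(\theta_1,\theta_c)$ onto $(0,1)$. At fixed $\theta$ in this interval, as $k\to\infty$,*
$$m\to m(\theta),\qquad1-q\sim\frac1{(K(m)\,k\ln k)^2},\qquad f-\alpha\ln w\to\theta+\frac{\Lambda(m(\theta))-\theta}{m(\theta)}.$$

*a) The jump:* The ratio $L/\Psi$ tends to $\alpha_{\rm AT}$ at $0$ and to infinity at $1$, so $Q$ is compact and nonempty. By Lemma 2(b), the minimizer exists near $\alpha_1$ and tends to $\delta_0$. Its $\Gamma$ tends to $2(\alpha_1\Psi-L)$, together with two derivatives. Thus $G'<0$ on a fixed neighborhood of $0$, and the other maximizers of $\Gamma$ approach $Q$. By Theorem 1 the minimizer is not $\delta_0$. This proves (i).

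*b) A gap in the support:* From here to the end of this part, $k$ is large and $c,C$ are absolute. In b)–d), let $\zeta\not\equiv1$ be a minimizer with $a\le2\ln k$. Gaussian tail bounds and (3) give
$$\psi(s,x)\le C\tau e^{-(k-|x|)_+^2/2\tau}+C(|x|-k)_+^2 .\tag{10}$$
Also $\mathbb Ee^{-(k-B_s)^2/\tau}\le\sqrt\tau\,e^{-k^2/(1+s)}$, and $1/(1+s)\ge\frac12+\frac\tau4$. It follows that
$$\mathbb E\psi(s,B_s)^2\le C\varphi(k)\big(\tau^{5/2}e^{-k^2\tau/4}+k^{-1}\tau^2e^{-k^2\tau/2}+k^{-5}\big)\le C\bar w/k^4.\tag{11}$$
For $s\le\frac12$, Lemma 1 and the same Gaussian integral with $k-1$ in place of $k$ give
$$\mathbb EY_s^2\le4\,\mathbb E\psi(s,|B_s|+1)^2\le Ce^{-2(k-1)^2/3}<1/\alpha .$$
So $G'<0$ on $[0,\frac12]$. By Lemma 2, $\zeta$ has an atom $m>0$ at $0$, and its next support point $q$ exceeds $\frac12$. Put $y=m/\lambda(q)$, and note that $y(1-q)\le1$.

By Cole–Hopf, the law of $X_q$ is that of $B_q$ tilted by $e^{-y\psi(q,\cdot)}$. By (3) the normalizing constant is at least $w$. The relative entropy of the two laws is $\mathcal D=\frac12m^2\int_0^q\mathbb E\Phi_x^2$. The condition $\Gamma(q)=0$ therefore reads
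$$\alpha\mathcal D=\frac12\Big[\ln(1+yq)-\frac{yq}{1+yq}\Big]\ge c\min\{y^2,\ln(2+y)\}.\tag{12}$$
Bounding $\mathcal D$ by the $\chi^2$ divergence and using (11) gives $\alpha\mathcal D\le Cay^2/k^4$. Hence $y^2\ge ck^4\ln(2+y)/\ln k$. This implies first $y\ge k$, and then
$$y\ge ck^2,\qquad1-q\le C/k^2 .$$
Finally $\mathcal D\le-\ln w$, so (12) also gives $a\ge\frac12\ln k$.

*c) The boundary layer:* Let $s\ge q$, and put $\chi(z)=\psi(s,k-z\sqrt\tau)/\tau$ for $0\le z\le k/\sqrt\tau$. This function is convex and decreasing. By (3) and (10), $\chi(2)\ge\frac12\mathbb E(g-2)_+^2$ and $\chi(z)\le Ce^{-z^2/2}$. For a large absolute constant $z_0$, convexity gives
$$\int_2^{z_0}\chi''\ge\frac{\chi(2)-\chi(z_0)}{z_0-2}-\chi(z_0-1)\ge c .$$
For $z\ge2$, (3) gives $\chi''(z)\le-2\ln P_s(k-\sqrt\tau)<\frac12$. On the layer $2\le z\le z_0$, the density of $X_s$ is at least $\varphi_sP_s\ge c\varphi(k)$. Since $\chi''=Y$ and $2\alpha\varphi(k)\ge ak$, we obtain
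$$\alpha\,\mathbb EY_s(1-Y_s)\ge c\,ak\sqrt\tau\qquad(s\ge q).\tag{13}$$

Monotonicity of $Y$ also gives $Y(q,x)\ge c$ for $x\ge k$. On $[k,k+y^{-1/2}]$ we have $y\psi(q,\cdot)\le C$ by (10), so $X_q$ has density at least $c\varphi(k)$ there. The condition $G'(q)\le0$ becomes $1\ge\alpha\mathbb EY_q^2\ge c\,ak/\sqrt y$. Thus
$$y\ge c(ak)^2 .\tag{14}$$

*d) No further breaking:* By (1) and (4), the derivative of $(\alpha\mathbb EY_s-1)/\lambda$ is $\zeta G'$. Since $G$ vanishes on the support, integration by parts gives
$$\frac{\alpha\mathbb EY_s-1}{\lambda(s)}=\frac{\alpha Y_0-1}{\lambda(0)}+\zeta(s)G(s).\tag{15}$$

Suppose there is a support point $q'>q$. Then $G$ vanishes at $q$ and $q'$ and has integral zero between them. So it has an interior minimum $s$, where $G(s)\le0$ and $\alpha\mathbb EY_s^2=1$. At this point (13) and (15) give
$$c\,ak\sqrt\tau\le\alpha\mathbb EY_s-1\le\alpha Y_0\,\lambda(s)/\lambda(0).$$
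By (3) with $\delta=1/k$, we have $\alpha Y_0\le Cak^2$. Also $\lambda(0)\ge m$ and $\lambda(s)\le\sqrt{\tau\lambda(q)}=\sqrt{\tau m/y}$. Hence $\sqrt m\le Ck/\sqrt y\le C/a$ by (14). We have shown:

> A minimizer with $m>C/\ln^2k$ equals $m\delta_0+(1-m)\delta_q$, and $u=ak\sqrt{1-q}$ satisfies $u\le C$.

*e) The one step functional:* For any measure $m\delta_0+(1-m)\delta_q$, the value of $\mathcal P$ is the right side of (9). Let $\frac12\ln k\le a\le2\ln k$, let $m$ be bounded away from $0$, and let $u$ be bounded. Substitute $|x|=k+z\sqrt{1-q}$. Then $P_q(x)\to H(z)$ and $\varphi_q(x)/\varphi(k)\to1$, the ratio being at most $2e^{|z|}$. Since $(P^m-P)/(1-m)\le-P^m\ln P$, dominated convergence gives, uniformly,
$$\alpha\,\mathbb E\big[P_q^m-P_q\big](B_q)=(1-m)\,uK(m)\,(1+o(1)).$$
Together with $\mathbb EP_q(B_q)=w$, this yields
$$m\,(\mathcal P-\alpha\ln w)=\tfrac12\ln m+(1-m)\big[uK(m)-\ln u-\theta+o(1)\big].\tag{16}$$
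A minimizer with $m$ bounded away from $0$ must therefore have $uK(m)\to1$. For such $u$, the right side of (16) equals
$$\Lambda(m)-(1-m)(\theta+o(1)).\tag{17}$$

As $m\to1$, $\Lambda(m)/(1-m)\to\theta_1$. For fixed $\theta>\theta_1$, (17) is thus negative for some $m$, and so $\alpha>\alpha_1$. In particular b)–d) apply just above $\alpha_1$. As $\alpha\downarrow\alpha_1$, the minimizer has $m\to1$ and makes (17) negative, which forces $\theta\ge\theta_1-o(1)$. This proves the formula for $\alpha_1$ in (ii).

*f) Continuation of the branch:* We have $\ln H(z)\sim-z^2/2$ as $z\to\infty$, and $H(z)\le e^{-z^2/2}$ for $z\ge0$. Consequently $\sqrt m\,K(m)\to\sqrt{\pi/2}$ as $m\to0$, and $(1-m)K(m)\le\int_0^\infty H^m\le\sqrt{\pi/2m}$. Therefore
$$\Lambda(0+)=\theta_c,\qquad\Lambda(m)\le\theta_c+\tfrac12m\ln m+O(m).\tag{18}$$

Choose $\epsilon$ so small that (17) is positive for $\epsilon\le m\le2\epsilon$, $\theta\le\bar\theta$ and large $k$. Since $f\le\alpha\ln w$, no minimizer has $m$ in this range.

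Now increase $\alpha$ from $\alpha_1$, where $m=1$. While the minimizer exists, $m$ varies continuously by Lemma 2(b) and the gap in b). So $m>2\epsilon$, the minimizer is one step by d), and $uK(m)$ is close to $1$. For fixed $k$, these minimizers thus stay in one compact $\mathcal M_b$, and their limits are again minimizers. As $\Omega$ is open, the branch reaches $\alpha(\bar\theta)$. With Lemma 3 this proves (iii), and also $\alpha_c\ge\alpha(\bar\theta)$.

By (16), if $(\theta,m)$ converges along these branches as $k\to\infty$, the limit of $m$ minimizes $(\Lambda(m)-\theta)/m$ on $(0,1]$. By (18), such minimizers tend to $0$ as $\theta\uparrow\theta_c$. Continuity of the branch then shows that every $m_0\in(0,1)$ is such a minimizer for some $\theta$. In other words, $\Lambda$ has a supporting line at every point, so it is convex.

As $\Lambda$ is analytic and not affine, it is strictly convex. Hence $\Lambda-m\Lambda'$ decreases strictly from $\theta_c$ to $-\Lambda'(1)=\theta_1$, and the minimizer is $m(\theta)$. This proves (iv).

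*g) The critical population:* The upper bound uses the limit $m\to0$ familiar from [3,5,6]. In (9), take $1-q=m/y$ with $y=\pi(ak)^2/2$. Since $P_q(x)^m\le e^{-y(|x|-k)_+^2/2}$,
$$\limsup_{m\to0}\,m\mathcal P\le\alpha\ln\Big(w+2\varphi(k)\sqrt{\frac\pi{2y}}\Big)+\frac12\ln(1+y)=\theta_c-\theta+o(1).$$
For fixed $\theta>\theta_c$ and large $k$ this is negative, and it stays negative at a slightly larger tolerance. There $f=-\infty$, so the version space is empty w.h.p. by Lemma 3. ∎

***3. The RSB$_\infty$ phase:*** At low tolerance, no finite number of steps suffices just above the transition. The next theorem proves the shape of the Parisi function proposed in [3] and gives its coefficients. The corresponding statement about the support in the Sherrington–Kirkpatrick model is due to Zhou [21].

**Theorem 3.** *Suppose $\Psi<\gamma^2L$ on $(0,1)$, as is the case for $k^2\le5$. Let $\alpha=(1+t)\alpha_{\rm AT}$ and $\kappa=k^2-3(1-\gamma)>0$. For small $t>0$ the minimizer exists, and its support is the whole interval $[0,q_{\rm EA}]$. As $t\to0$,*
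$$q_{\rm EA}\sim\frac t{2(1-\gamma)},\qquad\zeta(s)=(1+o(1))\frac{\kappa^2s}{2(1-\gamma)}\quad\text{uniformly for }0\le s<q_{\rm EA}.$$

*a) Absence of gaps:* At $t=0$ the only maximizer of $\Gamma$ is $0$. By Lemma 2 and Theorem 1, the minimizer exists for small $t>0$, and $0<q_{\rm EA}\to0$. Itô's formula gives, for almost every $s$,
$$G''=A-2\zeta D,\qquad A=\alpha\,\mathbb E\Phi_{xxx}^2,\qquad D=\lambda^{-3}+\alpha\,\mathbb E\Phi_{xx}^3,$$
$$A'=\alpha\,\mathbb E\big[\Phi_{xxxx}^2-6\zeta\Phi_{xx}\Phi_{xxx}^2\big],\qquad D'=O(1).$$
The second, third and fourth derivatives of $\ln P_0$ at $0$ are $-\gamma$, $0$ and $-\gamma\kappa$. Thus $A(0)=0$, and $A'\to\kappa^2$ and $D\to1-\gamma$ uniformly on $[0,q_{\rm EA}]$.

Suppose $(s_1,s_2)$ is a gap between two support points, so that $\zeta$ is constant on it. At any zero of $G''$ in the gap we have $\zeta=A/2D=o(1)$, and hence $G'''=A'-2\zeta D'>0$. So $G'$ has no interior local maximum. Since $G'\le0$ at both ends, $G'<0$ inside. This contradicts $G(s_1)=G(s_2)=0$.

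*b) The Parisi function:* By a), $G$ vanishes on $[0,q_{\rm EA}]$. Hence $\zeta=A/2D$ on $[0,q_{\rm EA})$, which is the asserted formula.

At $s=q_{\rm EA}$, the even function $Y(s,\cdot)$ is the same as for $\zeta\equiv1$. For both profiles $\mathbb EX_s^2=s+o(s)$ and $\mathbb EX_s^4=O(s^2)$. By Taylor's formula, the expansion of $\mathbb EY_s^2$ in (7) remains valid at this point. The condition $G'(q_{\rm EA})=0$ becomes
$$(1+t)\big(1-2(1-\gamma)q_{\rm EA}+o(q_{\rm EA})\big)=1,$$
which gives $q_{\rm EA}$. ∎

For the NR problem, these results confirm both scenarios of [3] without any ansatz. Theorem 2 recovers the predictions $\alpha_c\sim\sqrt{\pi/2}\,k\ln k\,e^{k^2/2}$ and, at the transition, $1-q\sim1.23/(k\ln k)^2$. It departs from [3] in two respects. First, the localized phase is about two and a half times wider than predicted: the constant $0.33$ in the preprint agrees with $\theta_c-\theta_1-\frac12$. Second, although RSB$_1$ was regarded there as an unstable approximation, it is exact in almost all of that phase when $k$ is large.

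Some questions remain open. For $5<k^2<8$, formula (6) gives the exact line, but we have not proved that the nature of the transition changes only once; the numerical crossing point of [3] is $k\approx2.61$. We have not solved the final sliver below $\alpha_c$ at large $k$, or the localized phase far from the line at moderate $k$. Finally, our results concern Gaussian noise sources, and describe feasibility, entropy and the Parisi order parameter. They make no assertion about the topological connectivity of the version space.
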